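\documentclass{article}

\PassOptionsToPackage{numbers, compress}{natbib}
\usepackage[preprint]{neurips_2024}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Finite Data Breaks the Tie Between\\ Random Features Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Optimal importance sampling gives every random features representation of a kernel the same variance. But the optimal sampler is a function of the data distribution, and in practice we have only $n$ points from it, often with $n=0$. We ask how much variance this adds, and whether the representations are still tied.

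They are not. The number of points a representation needs is governed by its fourth moment, and for Performer features it is exponential in the squared input radius. For the Gaussian kernel in high dimension, the least worst-case excess variance over \emph{all} representations is asymptotically $1/2$ with no data and $1/(2n)$ with $n\to\infty$ points. Random Fourier features attain both. For homogeneous polynomial kernels the answers are $2$ and $2/n$, and no kernel is worse.
\end{abstract}

\section{Introduction}

Random features \cite{rr} replace a kernel by an inner product that is correct on average. Much of their appeal is that they can be drawn before the data arrives. The same features then serve every query, whether it comes from a regression problem or from an attention layer \cite{favor}.

Throughout, $K$ is a continuous positive-definite kernel on a separable metric space $X$, normalized so that $K(x,x)=1$. Normalizing the softmax kernel gives the Gaussian kernel $e^{-|x_1-x_2|^2/2}$.

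\begin{defn}
A \emph{representation} of $K$ consists of a distribution $\Omega$, on any measurable space, and a measurable real function $\phi$ with
\[
K(x_1,x_2)=\E_{\omega\sim\Omega}\left[\phi(x_1,\omega)\phi(x_2,\omega)\right]\qquad\text{for all }x_1,x_2\in X.
\]
\end{defn}

For example, a shift-invariant kernel on $\R^d$ has the form $\E\cos(\xi\cdot(x_1-x_2))$ for a random frequency $\xi$. With an independent uniform phase $b$ and $\omega=(\xi,b)$, its \emph{Fourier representation} is
\begin{equation}\label{fourier}
\phi(x,\omega)=\sqrt2\cos(\xi\cdot x+b).
\end{equation}

A kernel has many representations, and a good deal of work has gone into choosing among them \cite{favor,chefs,sharp}. Sernau, Bonacina and Saurous \cite{sbs} showed that when both arguments come from one known distribution, importance sampling brings all of them to the same minimal variance. That minimum is a natural benchmark, but reaching it takes exact knowledge of the distribution. How close can we get from $n$ data points, and which representation should we use?

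We call the excess over this benchmark the \emph{regret}. We show that the regret with no data determines, up to constants, how much data a representation needs (Theorem \ref{general}). We give explicit policies with regret at most $1/(2n+2)$ for shift-invariant kernels and $2/(1+\sqrt n)^2$ for all kernels (Theorem \ref{policies}). We then show that neither leading constant can be improved in high dimension, even if the whole representation is redesigned after seeing the sample. The main step is a dimension-free inequality: a random field whose frequencies have nearly equal lengths cannot have kurtosis much below that of a cosine (Theorem \ref{main}).

Earlier comparisons of Fourier features stay within trigonometric estimators \cite{ss,geometry}. Earlier data-dependent samplers fit parametric families \cite{chefs,sharp,dark} or target regression error \cite{bach}. The closest lower bound that covers all representations is due to Otsuka et al.\ \cite{otsuka}, who find the worst-case variance for softmax up to a constant factor. Their bound holds even when the data is known, so it does not detect regret. For the linear kernel with no data, our question is one about trace estimators, whose optimal variance is known \cite{wwz}. We know of no earlier proof that the constant achieved by Fourier features is optimal among all representations.

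As in \cite{sbs}, features here are real scalars, are sampled independently, and are the same for both arguments. Using $k$ of them divides every variance by $k$. Coupled features, such as sine--cosine pairs \cite{ss}, lie outside this model and can beat the benchmark itself.

\section{Regret}

Let $x_1,x_2$ be independent draws from a distribution $\X$, and put $q(\omega)=\E_{x\sim\X}\,\phi(x,\omega)^2$. Then
\[
\E_{x_1,x_2}\operatorname{Var}_\omega\left[\phi(x_1,\omega)\phi(x_2,\omega)\right]=\E_\omega\, q^2-\E_{x_1,x_2}K(x_1,x_2)^2 .
\]
Since $\E_\omega q=1$, this exceeds the benchmark $1-\E K^2$ of \cite{sbs} by
\[
\Reg(\phi,\X)=\E_\omega\,q^2-1=\E_\omega(q-1)^2.
\]
Importance sampling with a density $\rho>0$ relative to $\Omega$ produces the representation $(\phi/\sqrt\rho,\rho\,\Omega)$, whose regret is
\begin{equation}\label{is}
\E_{\omega\sim\Omega}\left[q^2/\rho\right]-1.
\end{equation}
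The rule of \cite{sbs} is $\rho=q$. Write $[\phi]$ for the class of importance-sampled versions of $\phi$, and $[K]$ for the class of all representations of $K$. The letter $\F$ stands for a class of either kind.

\begin{defn}
A \emph{policy} observes $n$ independent points from $\X$ and returns a representation $\hat\phi\in\F$. The \emph{minimax regret} is
\[
\mathcal R_n(\F)=\inf_{\text{policies}}\ \sup_{\X}\ \E\,\Reg(\hat\phi,\X).
\]
\end{defn}

Let $\kappa_\phi(x)=\E_\omega\phi(x,\omega)^4\ge1$ be the kurtosis at $x$. Jensen's inequality gives $\Reg(\phi,\X)\le\E_{x\sim\X}\,\kappa_\phi(x)-1$, with equality for a point mass. Therefore
\[
\mathcal R_0(\F)=\inf_{\phi\in\F}\sup_x\kappa_\phi(x)-1.
\]
We will also need this formula with the order of play reversed.

\begin{lem}\label{dual}
Let $r(\pi)=\inf_{\phi\in\F}\E_{x\sim\pi}[\kappa_\phi(x)-1]$. Then $\mathcal R_0(\F)$ is the supremum of $r(\pi)$ over finitely supported distributions $\pi$.
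\end{lem}
\begin{proof}
Call the supremum $r$. Clearly $r\le\mathcal R_0$, so assume $r<\infty$. Take a dense sequence $z_1,z_2,\dots$ in $X$. The vectors in $\R^j$ that dominate $(\kappa_\phi(z_i)-1)_{i\le j}$ for some $\phi\in\F$ form a nonempty, upward closed set. It is convex, because we can mix representations in $[K]$ and average densities in $[\phi]$. If it missed the constant vector $r+1/j$, a separating hyperplane would give a distribution on $z_1,\dots,z_j$. Mixing in a little of the uniform distribution would then give $r(\pi)>r$. So some $\phi_j\in\F$ has $\kappa_{\phi_j}(z_i)\le1+r+1/j$ for all $i\le j$.

For $\F=[K]$, take a subsequential limit in law of $(\phi_j(z_i,\cdot))_{i\ge1}$. It has fourth moments at most $1+r$, and covariance $K$ by uniform integrability. Mean-square continuity extends it to a measurable representation on $X$.

For $\F=[\phi]$, let $\rho_j$ be the density behind $\phi_j$. By Koml\'os's theorem \cite{komlos}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost surely. The limit $\rho$ has $\E\rho\le1$ and is unchanged if we drop finitely many terms. Convexity and Fatou's lemma give $\E[\phi(z_i,\omega)^4/(\rho+\delta)]\le1+r$ for every $i$ and $\delta>0$. Normalizing $\rho+\delta$ costs a factor of at most $1+\delta$.

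In both cases the bound passes from the $z_i$ to all of $X$ by mean-square continuity and Fatou's lemma.
\end{proof}

\section{Learning the sampler}

Although $\mathcal R_0$ involves no data, it controls the regret at every sample size.

\begin{thm}\label{general}
For every class $\F$ and every $n\ge1$,
\[
\frac{\mathcal R_0}{4n+2}\le\mathcal R_n\le\left(1+\sqrt{\frac{1+\mathcal R_0}{n}}\right)^2-1,
\qquad\text{and}\qquad
\liminf_{n\to\infty}n\mathcal R_n\ge\mathcal R_0 .
\]
\end{thm}
\begin{proof}
For the lower bounds we use a Dirichlet prior, as is standard in distribution estimation \cite{kops}. Fix a finitely supported $\pi$ and $a>0$, and draw $\X$ from the Dirichlet distribution with parameter $a\pi$. Given the sample, $\X$ is Dirichlet with parameter $(a+n)\bar\pi$, where $\bar\pi=(a\pi+\sum_i\delta_{x_i})/(a+n)$. For any function $f$, the Dirichlet second moment formula gives
\[
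\E\left[(\E_\X f)^2\mid x_1,\dots,x_n\right]=\frac{(a+n)(\E_{\bar\pi}f)^2+\E_{\bar\pi}f^2}{a+n+1}.
\]
Take $f=\hat\phi(\cdot,\omega)^2-1$ and average over $\omega$. Since $\E_\omega f(x)^2=\kappa_{\hat\phi}(x)-1\ge0$, the posterior expected regret of any policy is at least
\[
\frac{\E_{\bar\pi}[\kappa_{\hat\phi}-1]}{a+n+1}\ge\frac{r(\pi)}{a+n+1}\min_{z\in\operatorname{supp}\pi}\frac{\bar\pi(z)}{\pi(z)}.
\]
If $a=n$, the minimum is at least $1/2$. If instead $n\to\infty$ and then $a\to\infty$, we have $\bar\pi\to\X$ and then $\X\to\pi$ in probability, so the expected minimum tends to $1$. Lemma \ref{dual} now gives both lower bounds.

For the upper bound, take $\phi\in\F$ with $\sup_x\kappa_\phi(x)=\kappa<\infty$. Put $T=\sum_i\phi(x_i,\omega)^2$ and sample with $\rho=(c+T)/(c+n)$, where $c>0$. For fixed $\omega$, averaging over the data gives
\[
q^2\,\E\frac1{c+T}=\frac{q^2}{c+nq}+\frac{q^2}{(c+nq)^2}\,\E\frac{(T-nq)^2}{c+T}\le\frac qn+\frac{\E_{x\sim\X}\,\phi(x,\omega)^4}{nc}.
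\]
By \eqref{is}, the expected regret is at most $(1+c/n)(1+\kappa/c)-1$. Choose $c=\sqrt{n\kappa}$ and let $\kappa$ decrease to $1+\mathcal R_0$.
\end{proof}

So bringing the regret down to $1$ takes at least $(\mathcal R_0-2)/4$ points, and any $n\ge6(1+\mathcal R_0)$ is enough. This number can be very large.

\begin{corr}
Let $\phi(x,\omega)=e^{\omega\cdot x-|x|^2}$, with $\omega\sim N(0,I_d)$, be the Performer representation \cite{favor} of the Gaussian kernel on the ball $|x|^2\le\beta$. Then
\[
e^{4\beta-128\beta^2/d}\le1+\mathcal R_0([\phi])\le e^{4\beta}.
\]
In particular, for $\beta\ge1$ and $d\ge128\beta^2$, regret $1$ takes $\Theta(e^{4\beta})$ data points.
\end{corr}

The upper bound is the identity $\kappa_\phi(x)=e^{4|x|^2}$. For the lower bound, let $W(\omega)$ be the average of $\phi(x,\omega)^4$ over $x\in\{\pm\sqrt{\beta/d}\}^d$. Then $\E W=e^{4\beta}$ and $\E W^2=e^{8\beta}\cosh(16\beta/d)^d\le e^{8\beta+128\beta^2/d}$. Under a density $\rho$, the average kurtosis on these points is
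\[
\E[W/\rho]\ge(\E\sqrt W)^2\ge(\E W)^3/\E W^2,
\]
by the Cauchy--Schwarz and H\"older inequalities.

With a better representation, neither the radius nor the dimension appears.

\begin{thm}\label{policies}
Let $n\ge0$.
\begin{enumerate}
\item[(a)] If $K$ is shift-invariant, sample its Fourier representation \eqref{fourier} with density
\begin{equation}\label{addtwo}
\rho(\omega)=\frac{2+\sum_{i=1}^n\phi(x_i,\omega)^2}{n+2}.
\end{equation}
For every $\X$, the expected regret is at most $1/(2n+2)$.
\item[(b)] Every kernel satisfies $\mathcal R_n([K])\le2/(1+\sqrt n)^2$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Fix $\omega$, and let $Y_i=\cos^2(\xi\cdot x_i+b)$. These are independent copies of a variable $Y\in[0,1]$. Put $p=\E Y$ and $\gamma=\E[Y(1-Y)]\le p(1-p)$. We claim that if $p>0$, then
\begin{equation}\label{inverse}
\E\frac1{1+\sum_iY_i}\le\frac1{A(p)},\qquad\text{where }A(p)=(n+1)p+\frac\gamma p.
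\end{equation}
For Bernoulli $Y$, this is the usual estimate behind Laplace's add-one rule \cite{kops}. We need the extra term $\gamma/p$.

We first reduce to a two-point law, in the manner of Bennett \cite{bennett}. Let $s=\E Y^2/p=1-\gamma/p\in[p,1]$. For $c>0$, Cauchy--Schwarz gives
\[
\E\frac{1}{c+Y}=\frac1c\left(1-\E\frac Y{c+Y}\right)\le\frac1c\left(1-\frac p{c+s}\right),
\]
with equality when $Y$ is $s$ times a Bernoulli$(p/s)$ variable. We may therefore replace the $Y_i$ by such variables one at a time. Let $N$ and $N'$ be binomial with success probability $p/s$, and with $n$ and $n+1$ trials respectively. For $s<1$, size-biasing and concavity give
\[
\E\frac1{1+sN}=\frac1{\E N'}\,\E\frac{N'}{1-s+sN'}\le\frac1{1-s+s\,\E N'}=\frac1{A(p)}.
\]
The case $s=1$ follows by continuity. This proves \eqref{inverse}.

Now apply \eqref{inverse} to both $Y$ and $1-Y$, which share the same $\gamma$. For $0<p<1$ we have $A(p)+A(1-p)\le n+2$, and hence
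\begin{align*}
\E\left[\frac{p^2}{1+\sum_iY_i}+\frac{(1-p)^2}{1+\sum_i(1-Y_i)}\right]
&\le\frac1{n+1}\left(1-\frac\gamma{A(p)}-\frac\gamma{A(1-p)}\right)\\
&\le\frac1{n+1}\left(1-\frac{4\gamma}{n+2}\right).
\end{align*}
For $p\in\{0,1\}$, the two ends of this chain both equal $1/(n+1)$.

Finally, $q^2/\rho=2(n+2)p^2/(1+\sum_iY_i)$, and shifting $b$ by $\pi/2$ exchanges $Y$ with $1-Y$. By \eqref{is}, the expected regret is at most $(1-4\E_\omega\gamma)/(n+1)$. Since $b$ is uniform, $\E_\omega\gamma=1/8$.

(b) We combine Hutchinson's random signs \cite{hutch} with the shrinkage constant of Hodges and Lehmann \cite{hl}. Let $k_x=K(x,\cdot)$, a unit vector in the reproducing kernel Hilbert space. Let $\Sigma=\E_{x\sim\X}\,k_x\otimes k_x$, and let $\hat\Sigma$ be its empirical version, or zero if $n=0$. Choose an orthonormal basis $(e_j)$ that diagonalizes $\hat\Sigma$, and set $\hat\phi(x,\omega)=\sum_j\omega_je_j(x)$ with independent uniform signs $\omega_j$. This represents $K$, and for every $c$,
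\[
\Reg(\hat\phi,\X)=2\sum_{i\ne j}\Sigma_{ij}^2\le2\|\Sigma-c\hat\Sigma\|_{HS}^2 .
\]
For $n=0$ this is at most $2$. Otherwise its expectation is $2(1-c)^2\|\Sigma\|_{HS}^2+2c^2(1-\|\Sigma\|_{HS}^2)/n$. Take $c=\sqrt n/(1+\sqrt n)$.
\end{proof}

Sampling from \eqref{addtwo} is easy. Draw $(\xi,b)$ as usual, keep it with probability $\rho/2$, and otherwise add $\pi/2$ to $b$. Some smoothing is necessary. For the Gaussian kernel and a two-point $\X$, all the samples coincide with positive probability. The unsmoothed empirical density then has a double zero in $b$ where $q$ is positive, and its regret is infinite.

\section{Fourier features are optimal in high dimension}

Could another representation beat the constant $1/2$? By Theorem \ref{general}, it would take one with kurtosis below $3/2$. For rough kernels these exist. The kernel $e^{-\|x_1-x_2\|_1}$ is represented by a product of random telegraph signals, which takes values $\pm1$ and has no regret at all. Our main result rules this out when the frequencies lie near a sphere.

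\begin{thm}\label{main}
Let $K$ be a nonconstant shift-invariant kernel on $\R^d$ whose frequency $\xi$ has finite moments of all orders. Put $S=|\xi|^2/\E|\xi|^2$ and $\epsilon^2=\E[(1+S)(1-S)^2]$. Then every representation of $K$ has $\sup_x\kappa_\phi(x)\ge\frac32-5\epsilon$. Consequently,
\[
\tfrac12-5\epsilon\le\mathcal R_0([K])\le\tfrac12 .
\]
\end{thm}

The proof tracks $u^2+|\nabla u|^2$, which is constant when $u$ is a cosine of unit frequency. This is the classical $P$-function used in pointwise gradient estimates for eigenfunctions \cite{sperb,zy}. We use it in integrated form. The kernel controls only second moments, so we choose weights that keep every error term quadratic.

\begin{proof}
Rescale space so that $\E|\xi|^2=1$, and write $u=\phi(\cdot,\omega)$. The field $u$ has mean-square derivatives of all orders, so by Sobolev embedding we may pass to a modification with smooth paths. Put
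\[
w=u^2,\qquad G=|\nabla u|^2,\qquad P=w+G,\qquad g=\Delta u+u,\qquad\eta=ug+\nabla u\cdot\nabla g .
\]
Differentiating the kernel shows that at every point
\begin{equation}\label{moments}
\E w=\E G=1,\qquad\E[ug]=0,\qquad\E[g^2+|\nabla g|^2]=\epsilon^2 .
\end{equation}
In particular, $\E|\eta|\le\sqrt2\,\epsilon$.

We will average over space. Fix a smooth, compactly supported probability density $\chi$, and let $\chi_L(x)=L^{-d}\chi(x/L)$. For a random field $F$ with $\sup_x\E|F(x)|<\infty$, let $\av F$ be the limit of $\int\chi_L\,\E F$ along a fixed free ultrafilter on the integers $L\ge1$. This average is linear, positive and translation invariant. Suppose $V$ is a locally Lipschitz random vector field with $\sup_x\E|V(x)|<\infty$. Since $\int|\nabla\chi_L|\to0$, integration by parts gives
\begin{equation}\label{parts}
\dv V\ge F\ \text{ a.e.}\quad\Longrightarrow\quad\av F\le0,
\end{equation}
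and likewise $\av F=0$ if $\dv V=F$.

Our weights are $h(s)=\min\{1,(4/s)^{3/2}\}$ and $H(s)=\int_0^sh$. They satisfy
\[
h'\le0,\qquad3h+2sh'\ge0,\qquad sh(s)\le4,\qquad0\le H(s)\le\min\{s,12\}.
\]
We bound $\av{wH(P)}$ from both sides.

\emph{From below.} Direct differentiation gives
\[
\tfrac12\Delta w=P-2w+ug,\qquad\tfrac12\Delta P=|\nabla^2u|^2-w+\eta,
\]
where the Hessian carries the Frobenius norm. Also $|\nabla G|^2\le4G|\nabla^2u|^2$ and $|\nabla w|^2=4Gw$. Hence
\[
2G\,\Delta P\ge|\nabla G|^2-|\nabla w|^2+4G\eta=|\nabla P|^2-2\nabla P\cdot\nabla w+4G\eta .
\]
Take $V=2h(P)G\,\nabla P+4H(P)\nabla w$. Its norm is at most $8|\nabla P|+48|\nabla w|$, which has bounded expectation. Evaluating $h$, $h'$ and $H$ at $P$, we get
\begin{align*}
\dv V&=2h'G|\nabla P|^2+2h(\nabla P-\nabla w)\cdot\nabla P+2hG\,\Delta P+4h\nabla P\cdot\nabla w+4H\Delta w\\
&\ge(3h+2Gh')|\nabla P|^2+4hG\eta+8H\cdot(P-2w+ug).
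\end{align*}
The terms in $\nabla P\cdot\nabla w$ have cancelled, and the first remaining term is nonnegative because $G\le P$. So \eqref{parts} gives
\[
\av{wH(P)}\ge\tfrac12\av{PH(P)}+\tfrac12\av{H(P)ug}+\tfrac14\av{h(P)G\eta}.
\]
By \eqref{moments}, $|\av{H(P)ug}|=|\av{(H(P)-6)ug}|\le6\epsilon$ and $|\av{h(P)G\eta}|\le4\sqrt2\,\epsilon$. Put $D=\min\{(P-2)^2,4\}$. Checking $P\le4$ and $P>4$ separately shows that $PH(P)\ge4P-4+D$. Since $\av P=2$,
\begin{equation}\label{below}
\av{wH(P)}\ge2+\tfrac12\av D-(3+\sqrt2)\epsilon .
\end{equation}

\emph{From above.} Put $m=\min\{w^2,12w\}$. Concavity of $H$ gives
\[
wH(P)\le wH(w)+wh(w)G\le m+wh(w)G.
\]
Let $J(t)=\int_0^ts^2h(s^2)\,ds$. Then $uJ(u)\le m/3$ and $|J(u)-2u|\le2|u|$. Moreover,
\[
\dv\left(J(u)\nabla u\right)=wh(w)G-uJ(u)+gJ(u).
\]
Averaging and using $\av{ug}=0$, we obtain $\av{wh(w)G}\le\av m/3+2\epsilon$. Thus $\av{wH(P)}\le\frac43\av m+2\epsilon$.

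Comparing with \eqref{below},
\begin{equation}\label{key}
\av m\ge\tfrac32+\tfrac38\av D-5\epsilon .
\end{equation}
Since $m\le u^4$, the lower bound follows. The Fourier representation has kurtosis $3/2$, which gives the upper bound.
\end{proof}

If $|\xi|$ is constant, then $\epsilon=0$ and Fourier features are exactly minimax in every dimension. For a product of $d$ copies of a smooth one-dimensional kernel, $\epsilon=O(d^{-1/2})$. The Gaussian kernel is the main example.

\begin{corr}\label{gauss}
For the Gaussian kernel on $\R^d$,
\[
\frac12-\frac{10\sqrt{d+2}}d\le\mathcal R_0([K])\le\frac12-\frac{0.27}{3^d}.
\]
Moreover, $n\mathcal R_n([K])\to1/2$ as $n,d\to\infty$ at any relative rate. The rule \eqref{addtwo} is therefore asymptotically minimax over all policies and all representations.
\end{corr}

Here $S$ has the law $\chi_d^2/d$, so $\epsilon^2=4/d+8/d^2$, which gives the lower bound. Restricting to a subspace shows that $\mathcal R_n$ is nondecreasing in $d$. The limit then follows from Theorem \ref{general}, applied in a large fixed dimension, together with Theorem \ref{policies}(a).

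For the upper bound we flatten the cosine with a third harmonic, a familiar device in signal processing. The wave $f(\theta)=(3\cos\theta-\cos3\theta)/\sqrt5$ has second moment $1$ and fourth moment $1.23$. With probability $3^{-d}$, use $f(\xi\cdot x+b)$ with $\xi\sim N(0,I/9)$. This accounts for the frequency measure $3^{-d}\left(0.9\,N(0,I/9)+0.1\,N(0,I)\right)$, which is dominated by $N(0,I)$. Represent the remainder with ordinary cosines.

So Fourier features can be beaten in every finite dimension, by a margin that vanishes as the dimension grows. We have not determined the rate at which it vanishes.

The worst case in $\mathcal R_0$ is a point mass, which may seem artificial. In fact Fourier features stay optimal for data of any bounded shape, even if we know everything about it except its position and orientation.

\begin{thm}\label{shape}
Let $K$ be the Gaussian kernel on $\R^d$, and let the support of $\X$ have diameter at most $r_0$. Every representation satisfies
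\[
\sup_{\tau}\Reg(\phi,\tau\X)\ge\tfrac12\,\E_{x_1,x_2\sim\X}K(x_1,x_2)^4-\frac{C(r_0)}{\sqrt d},
\]
where $\tau$ ranges over rigid motions. The first term on the right is exactly the regret of the Fourier representation.
\end{thm}
\begin{proof}
For \eqref{fourier}, the covariance of $\phi(x_1,\omega)^2$ and $\phi(x_2,\omega)^2$ is $\frac12\E\cos(2\xi\cdot(x_1-x_2))=\frac12K(x_1,x_2)^4$. This proves the last claim.

For the bound, keep the notation of the previous proof, in which distances have been multiplied by $\sqrt d$. Implied constants depend only on $r_0$. Set $B=12+2e^{2r_0^2}$ and
\[
v=\min\{w,\sqrt B\,|u|\},\qquad M=\av{v^2}\le B,\qquad\delta=M-\av m\ge0 .
\]
We claim that
\begin{equation}\label{three}
M\ge\tfrac32+\delta-5\epsilon,\qquad\av v\ge1-\frac\delta{B-12},\qquad\av{|\nabla v|^2}\le\tfrac43(M+B\epsilon).
\end{equation}
The first bound follows from \eqref{key}. For the second, $v=w$ unless $w>B$, in which case $v^2-m=(B-12)w$. For the third, let $U=u\min\{w,B\}$. Then $|\nabla v|^2\le\frac43\nabla u\cdot\nabla U$ almost everywhere, and $\dv(U\nabla u)=\nabla u\cdot\nabla U-v^2+gU$.

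The function $z\mapsto\av{v(\cdot)v(\cdot+z)}$ is continuous and positive definite, and stays so after subtracting $\av v^2$. Its spectral measure $\sigma$ therefore has mass $M$ and an atom of size at least $\av v^2$ at the origin. Difference quotients and Fatou's lemma give $\int|\zeta|^2\,d\sigma(\zeta)\le\av{|\nabla v|^2}$.

Let $z$ be uniform on the sphere of radius $r\sqrt d$, where $r\le r_0$, and put $t=r^2/2$. A coordinate of a uniform point on the sphere of radius $\sqrt d$ is within total variation $O(1/d)$ of a standard normal \cite{df}. So $\E_z\cos(\zeta\cdot z)=e^{-t|\zeta|^2}+O(1/d)$, uniformly in $\zeta$. With $\theta=e^{-4t}$ and $\alpha=1-\theta(1+4t)\in[0,1]$, the tangent line at $s=4$ gives
\[
e^{-ts}\ge\theta(1+4t-ts)+\alpha\mathbf 1_{\{s=0\}}\qquad(s\ge0).
\]
Take $s=|\zeta|^2$, integrate against $\sigma$, and use \eqref{three}:
\begin{align*}
\E_z\av{v(\cdot)v(\cdot+z)}
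&\ge\alpha\av v^2+\theta\left(1+\tfrac83t\right)M-O(d^{-1/2})\\
&\ge1+\frac\theta2+\delta\left(\theta-\frac2{B-12}\right)-O(d^{-1/2}).
\end{align*}
Our choice of $B$ makes the coefficient of $\delta$ nonnegative, and $\theta$ is the value of $K^4$ at distance $r$.

Finally, $1+\Reg(\phi,\tau\X)\ge\E[v(\tau x_1)v(\tau x_2)]$, because $w\ge v\ge0$. Average $\tau$ over uniform rotations and over translations drawn from $\chi_L$. The resulting correlations are bounded and Lipschitz uniformly in $L$, so the limit in $L$ commutes with the other averages. This gives the theorem.
\end{proof}

Inequality \eqref{key} also identifies the optimizer. An invariant representation that matches the Fourier regret must, in the limit, produce kernel estimates with the Fourier distribution.

\begin{corr}
For each $d$, let $\phi_d$ represent the Gaussian kernel on $\R^d$, with a law that is invariant under rigid motions. Suppose $\sup_\X\Reg(\phi_d,\X)\to1/2$. Then for points $x_1,x_2$ at a fixed distance $r$,
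\[
\left(\phi_d(x_1,\omega),\phi_d(x_2,\omega)\right)\ \longrightarrow\ \left(\sqrt2\cos b,\ \sqrt2\cos(b+rZ)\right)
\]
in law, where $b$ is a uniform phase and $Z$ is an independent standard normal.
\end{corr}

To see this, note that invariance makes $\av{\cdot}$ an ordinary expectation. By \eqref{key}, $P\to2$ in probability. The convergence also holds in $L^1$, since $P\ge0$ and $\E P=2$. In particular, all limit laws of $u(0)$ live on $[-\sqrt2,\sqrt2]$. Let $f_j$ be a smooth, compactly supported function that agrees on $[-2,2]$ with the polynomial sending $\sqrt2\cos\theta$ to $\cos j\theta$. Then
\[
\Delta (f_j(u))+j^2f_j(u)=\left[(2-u^2)f_j''-uf_j'+j^2f_j\right]+(P-2)f_j''+gf_j'.
\]
The bracket is bounded, and it vanishes for $|u|\le2$ by Chebyshev's equation. So the right side tends to zero in $L^1$.

Let $W_t\sim N(0,2tI)$ be independent of $u$, and let $\psi$ be bounded and continuous. By the heat equation, $c(t)=\E[\psi(u(0))f_j(u(W_t))]$ satisfies $c'=-j^2c+o(1)$, uniformly in $t$. For $\psi=1$ the function $c$ is constant, so $\E f_j(u(0))\to0$ for all $j\ge1$. This identifies the limit law of $u(0)$ as that of $\sqrt2\cos b$. For general $\psi$ and $t=r^2/2$, we get
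\[
c(t)\to e^{-j^2t}\,\E[\psi(\sqrt2\cos b)\cos jb]=\E[\psi(\sqrt2\cos b)\cos j(b+rZ)],
\]
which identifies the joint law. Since $|W_t|/\sqrt d\to r$ in probability, invariance and mean-square continuity give the claim at distance exactly $r$.

\section{Polynomial kernels are the hardest}

Theorem \ref{policies}(b) allows a leading constant four times as large as the Gaussian one. Homogeneous polynomial kernels need all of it.

\begin{thm}
Fix an integer $p\ge1$, and let $K(x_1,x_2)=(x_1\cdot x_2)^p$ on the unit sphere of $\R^d$. Then
\[
2-\frac{12p^2}d\le\mathcal R_0([K])\le2,
\]
and $n\mathcal R_n([K])\to2$ as $n,d\to\infty$.
\end{thm}
\begin{proof}
For any representation, $x^{\otimes p}\mapsto\phi(x,\cdot)$ extends to a linear isometry on symmetric tensors. So, up to modification, $\phi(x,\omega)=A(\omega)\cdot x^{\otimes p}$ for a random symmetric tensor $A$ with
\[
\E|A|^2=\binom{d+p-1}p\ge\frac{d^p}{p!}.
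\]
Fix $A$, and let $F=A\cdot Z^{\otimes p}$ with $Z\sim N(0,I_d)$. We use a computation of Nualart and Peccati \cite{np}. The top Hermite component of $F$ has squared norm $p!|A|^2$, so $\E F^2\ge p!|A|^2$. The top Hermite component of $F^2$ has squared norm
\[
\sum_{\sigma}(A\otimes A)\cdot\sigma(A\otimes A),
\]
where $\sigma$ runs over permutations of the $2p$ indices. Each term is the squared norm of a contraction of $A$ with itself. The $2(p!)^2$ permutations that preserve or swap the two halves contribute $|A|^4$ each. Adding the constant component of $F^2$ gives $\E F^4\ge3(p!|A|^2)^2$.

Averaging over $A$ and applying Jensen's inequality gives $\E F^4\ge3d^{2p}$. Also $\E|Z|^{4p}=\prod_{j=0}^{2p-1}(d+2j)\le d^{2p}e^{4p^2/d}$. The mean of $\kappa_\phi$ over the sphere is the ratio of these two expectations, so it is at least $3e^{-4p^2/d}\ge3-12p^2/d$. The remaining claims follow from Theorems \ref{general} and \ref{policies}(b) and monotonicity in $d$, as in Corollary \ref{gauss}.
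\end{proof}

Every kernel can therefore be brought within $2/n$ of the benchmark using $n$ data points, and that constant is the best possible. Getting there depends on choosing the representation well. For the Gaussian kernel in high dimension, the Fourier representation is the right choice.

\end{document}
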